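# Optimal detection of arbitrary dependence among many mixture distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines when dependence can be detected among $d$ sequences of $n$ test statistics, each following an unknown two-component mixture. The known detection boundary concerns two sequences, weak positive dependence and stochastically ordered components. Here the latent indicators may have any joint law, the components need not be ordered, and $d$ may grow polynomially in $n$. Under a mild tail condition, one distribution-free rank test attains the boundary of the oracle likelihood ratio test for every fixed $d$, and for $d=n^{o(1)}$ when signals are rare. For $d=n^\gamma$ no test attains the oracle boundary. The exact exponent of the loss is found, and the same rank test achieves it. For normal mixtures and any fixed number of sequences the boundary is given in closed form.

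*Keywords:* Adaptation; Dependency detection; Rank tests; Sparse mixtures

## 1 Introduction

Genomic features are now routinely tested against many traits or in many tissues, and it is natural to ask whether the signals in these studies occur independently of one another. Zhao, Cai & Li (2014) found the detection boundary for two studies and left open how to treat more. Examining all pairs is not enough, because the dependence may be visible only in three or more studies at once.

For feature $i=1,\dots,n$, let $X_i\in\{0,1\}^d$ be a vector of unobserved indicators with law $p$, and let $\pi_j=\Pr(X_{ij}=1)$. Given $X_i$, the observed statistics $U_{i1},\dots,U_{id}$ are independent, with

$$U_{ij}\mid X_{ij}=0\sim F_{0j},\qquad U_{ij}\mid X_{ij}=1\sim F_{1j}. \tag{1}$$

The features are independent and identically distributed. The components $F_{0j},F_{1j}$ are continuous and unknown, and everything may depend on $n$. Write $P$ for the law of the row $U_i$, $F_j=(1-\pi_j)F_{0j}+\pi_jF_{1j}$ for its marginals, and $Q=F_1\otimes\cdots\otimes F_d$. The problem is to test

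$$H_0:\ p\text{ is a product law}\qquad\text{vs.}\qquad H_A:\ p\text{ is not a product law}. \tag{2}$$

Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. An oracle who knows $P$ and $Q$ separates them with vanishing error exactly when $nH^2(P,Q)\to\infty$. The question is how much larger $nH^2(P,Q)$ must be without that knowledge.

Three results answer it. First, Section 3 constructs a rank test, and Section 4 shows that it loses only a factor $n^{o(1)}$ against the oracle, whatever the sign, strength or order of the dependence. This holds for fixed $d$, and for $d=n^{o(1)}$ when signals are rare. Second, suppose that $d=n^\gamma$ and that each sequence has a proportion at most $n^{-c}$ of signals, visible in a null tail of mass $n^{-c}$. For $\gamma<c$ the smallest possible loss is $n^{\rho+o(1)}$, where

$$\rho(\gamma,c)=\min_{k=2,3,\dots}\ \max\Big\{\frac{k\gamma}{2},\ 1-(k+1)(c-\gamma)\Big\}, \tag{3}$$

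and the same test achieves it. Third, the oracle boundary is reduced to interactions of bounded order and computed for normal mixtures. Section 5 discusses what remains open, and the Supplementary Material contains all proofs.

## 2 Previous work

The closest result is Theorem 3 of Zhao et al. (2014). For $d=2$, stochastically ordered components and $\operatorname{cov}(X_{i1},X_{i2})=n^{-\beta}$ with $1/2<\beta<1$, it states that a bivariate higher criticism statistic with known marginals attains the detection boundary. The journal version (Zhao, Cai & Li 2017) treats the corresponding rank statistic when $\pi_1,\pi_2\le n^{-1/2}$. Both build on the theory for one sequence (Ingster 1997, Donoho & Jin 2004, Cai & Wu 2014), which Kotekal (2021) extended to general sample spaces with a known null. Arias-Castro, Huang & Verzelen (2020) studied rank tests for a sparse bivariate Gaussian copula mixture. Zhao & Nguyen (2020) allowed several sequences, with the aim of identifying shared signals under false discovery rate control.

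Rank tests of mutual independence in growing dimension were developed by Han, Chen & Liu (2017), Leung & Drton (2018) and Drton, Han & Shi (2020). They aggregate pairwise statistics, and their optimality concerns pairwise alternatives.

For finite alphabets, testing in Hellinger distance was studied by Daskalakis, Kamath & Wright (2018) and, for bivariate independence, by Svetlichnyy (2026). Those results do not settle (2). Binning the rows produces exponentially many cells, and it is not clear beforehand how much of $H^2(P,Q)$ survives the binning.

## 3 Data-adaptive test statistic

### 3.1 Test statistic

Use the first $m=\lfloor n/2\rfloor$ rows as a reference sample and the other $n'=n-m$ rows for testing. Let $\mathcal N$ consist of $m$ and the numbers $1,2,4,\dots$ below $m$. Fix an integer $2\le k\le\log n$ and $s,M\in\mathcal N$, and put

$$\mathcal G=\{1\le a\le s:\ a\in\mathcal N\text{ or }a\text{ is a multiple of }\lceil m/M\rceil\}.$$

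In sequence $j$, the *grid half-lines* run from $-\infty$ to the $a$th smallest reference value, or from the $a$th largest reference value to $+\infty$, for $a\in\mathcal G$. Let $W_j$ be their union. Their endpoints cut the line into $K\le 2|\mathcal G|+1$ cells, at most one of which lies outside $W_j$.

For a row $u$, let $N(u)=\#\{j:u_j\in W_j\}$. The *symbol* $Y(u)$ is the vector of cells containing $u_1,\dots,u_d$ if $N(u)\le k$, and is a single extra symbol $*$ otherwise. There are at most $D=(2dK)^k$ symbols.

Give the cell between the $a$th and $b$th reference order statistics the nominal probability $(b-a)/(m+1)$, where $0\le a<b\le m+1$. Let $v$ be the law of the symbol when the $d$ cells are drawn independently with these probabilities. Let $O_y$ count the test rows with symbol $y$, and define

$$\tau=\frac{(\log n)^4\sqrt D}{n},\qquad w_y=v_y+\frac{\tau}{D},$$

$$\mathcal X=\sum_y\frac1{w_y}\Big\{\frac{O_y(O_y-1)}{n'(n'-1)}-\frac{2v_yO_y}{n'}+v_y^2\Big\}.$$

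The proposed test $\phi_n$ is

$$\text{reject }H_0\text{ when }\quad \mathcal T_n=\max_{(k,s,M):\ \tau\le1}\ \mathcal X/\tau>1. \tag{4}$$

If no triple has $\tau\le 1$, the test does not reject.

### 3.2 Relationship to other work

The statistic $\mathcal T_n$ uses only the ranks within each sequence. Its null law therefore depends only on $(n,d)$, and exact $p$-values can be simulated. Apart from terms that do not depend on the data, only observed symbols contribute, so its cost is of order $nd$ up to logarithmic factors.

Learning a null law on one part of the sample and applying an unbiased chi-square statistic to the other part is due to Acharya, Daskalakis & Kamath (2015). Daskalakis et al. (2018) proved the Hellinger version, of which Lemma 6 below is a variant. Pooling unlikely outcomes to reduce the alphabet appears in Valiant & Valiant (2017). The new step is Lemma 5. It shows that the symbol retains $H^2(P,Q)$, up to an explicit remainder and a factor that does not grow with $d$.

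## 4 Asymptotic theory

### 4.1 Asymptotic testing framework

For a test $\phi$ and a set $\mathcal A$ of alternatives, let

$$R(\phi,\mathcal A)=\sup_{H_0}\mathbb E\phi+\sup_{P\in\mathcal A}\mathbb E_P(1-\phi).$$

The first supremum is over all product laws with continuous marginals, and an empty supremum is zero. If $nH^2(P,Q)\to0$, no test distinguishes even the simple hypotheses $P$ and $Q$ (Lehmann & Romano 2005, Theorem 13.1.3). A test therefore *attains the oracle boundary* if, for each $\delta>0$, its errors vanish whenever $nH^2(P,Q)\ge n^\delta$.

### 4.2 Assumptions

Write $\Delta_j=F_{1j}-F_{0j}$, viewed as a signed measure, and put $g_j=d\Delta_j/dF_j$ and $g_S(u)=\prod_{j\in S}g_j(u_j)$. Fix $0<q\le1$ and $\lambda\ge1$.

**Assumption 1** *For each $j$, $0<\pi_j\le q\wedge\frac12$, and some half-line $T_j$ has $F_{0j}(T_j)\le q$ and $\Delta_j(T_j)\ge1/\lambda$.*

**Assumption 2** *For each $j$ and each Borel set $A$ with $F_{0j}(A)\ge1/n$, some half-line $I$ satisfies*
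$$F_{1j}(A)\le\lambda F_{1j}(I)\min\{1,\ F_{0j}(A)/F_{0j}(I)\}.$$

Half-lines may point in either direction, and the joint law $p$ is unrestricted. Let $\mathcal P(z)$ be the set of laws (1) that satisfy both assumptions and have $nH^2(P,Q)\ge z$.

Assumption 2 says that no rejection region is much better than a tail. By the Neyman–Pearson lemma it holds with $\lambda=2$ when the likelihood ratio is monotone or convex, since an optimal region is then a union of two half-lines. This covers $N(0,1)$ against any normal location mixture, with effects of both signs.

Assumption 2 is also weaker than the regularity condition that Zhao et al. (2014) took from Cai & Wu (2014). That condition asks that the log-likelihood ratio $\ell_n$ of a sequence with null component $F_0$ satisfy

$$\frac{\ell_n\{F_0^{-1}(n^{-a})\}}{\log n}\to\alpha^-(a),\qquad \frac{\ell_n\{F_0^{-1}(1-n^{-a})\}}{\log n}\to\alpha^+(a), \tag{5}$$

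uniformly in $a\ge\log_n2$, for measurable real functions $\alpha^\pm$. Lemma 7 shows that (5) gives Assumption 2 with $\lambda=n^{o(1)}$.

For the normal model

$$F_{0j}=N(0,1),\qquad F_{1j}=N\{\pm(2r_j\log n)^{1/2},1\},\qquad \pi_j=n^{-\beta_j}, \tag{6}$$

both assumptions hold for large $n$ with $\lambda=4$ and $q=n^{-c}$, provided that $r_j,\beta_j\ge c>0$.

When $q=1$, the condition on $T_j$ asks only that the components be at Kolmogorov distance at least $1/\lambda$. Zhao et al. (2014) list no such condition, but rank tests need one. Let $F_{01}$ be uniform on $(0,1)$ and let $F_{11}$ have density $1-\frac12\sin(2\pi n^3u)$. These are stochastically ordered and satisfy (5) with $\alpha^\pm=0$. They give equal mass to each period, and with high probability no two observations share a period, so the ranks are asymptotically uninformative. Now add a second sequence of the form (6) with $r_2=2$, and take $\pi_1=\pi_2=n^{-1/2}$ and latent covariance $n^{-0.6}$. Then $dP/dQ=1+n^{-0.6}g_1g_2$ and $nH^2\asymp n^{0.3}$, so the oracle succeeds.

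### 4.3 Optimality

Throughout, $C_k$ denotes a sufficiently large constant depending only on $k$, and $d,q,\lambda,z$ may depend on $n$.

**Theorem 1 (Undetectable region)** *Let $1/n\le q\le1/d$ and $\lambda\ge4$. Then $\inf_\phi R\{\phi,\mathcal P(z)\}\to1$ in each of the following cases.*

*(i) The integer $k\ge2$ is fixed, $d\ge2k$, and*
$$z\le(\lambda\log n)^{-C_k}\min\{d^{k/2},\ n(dq)^k\}.$$

*(ii) $d\to\infty$ and $z\le d/(3\log n)$.*

*In case (i) the conclusion holds for any prescribed components satisfying the assumptions, even if the components and the $\pi_j$ are known.*

**Theorem 2 (Detectable region)** *The type I error of (4) is $O(1/\log n)$, uniformly in $d$. Fix $k\ge2$, and let $1/n\le q\le1$ and $dq\le k$. Then $R\{\phi_n,\mathcal P(z)\}\to0$ whenever*
$$z\ge(\lambda\log n)^{C_k}\big\{d^{k/2}+n(dq)^{k+1}\mathbf 1(k<d)\big\}.$$

The two bounds meet, which gives the main result. Extend (3) by setting $\rho(\gamma,c)=1$ for $\gamma\ge c$.

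**Theorem 3 (Optimality)** *Let $d=n^{\gamma+o(1)}$, $q=n^{-c}$ and $4\le\lambda=n^{o(1)}$, where $\gamma\ge0$ and $0<c\le1$. Put $\rho=\rho(\gamma,c)$. For every $\delta>0$:*

*(a) $R\{\phi_n,\mathcal P(n^{\rho+\delta})\}\to0$;*

*(b) if $\gamma>0$, then $\inf_\phi R\{\phi,\mathcal P(n^{\rho-\delta})\}\to1$.*

*In particular, (4) attains the oracle boundary when $\gamma=0$, and no test does so uniformly when $\gamma>0$. If $d$ is bounded, (a) holds with $\rho=0$ also for $q=1$.*

Where the oracle boundary is attainable, it can be described through the central moments $\kappa_S=\mathbb E\prod_{j\in S}(X_{ij}-\pi_j)$. Put $\psi(x)=x^2\wedge|x|$ and $\Psi(f)=\mathbb E_Q\psi(f)$.

**Theorem 4 (Detection boundary)** *Let Assumptions 1 and 2 hold with $\lambda=n^{o(1)}$. Suppose either that $d$ is fixed, $q=1$ and $k=d$, or that $d=n^{o(1)}$, $q=n^{-c}$ with $0<c\le1$, and $k=\lfloor1/c\rfloor$. Put*
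$$\mathcal I_n=\max_{2\le|S|\le k+1}\Psi(\kappa_Sg_S).$$
*Then*
$$\mathcal I_n/C_k\le H^2(P,Q)\le n^{o(1)}\mathcal I_n+o(1/n).$$
*Hence, for any $\delta>0$, the errors of (4) vanish if $n\mathcal I_n\ge n^\delta$, and no test separates $P$ from $Q$ if $n\mathcal I_n\le n^{-\delta}$.*

**Corollary 1** *In model (6), fix $d$ and $r_j,\beta_j>0$. For $|S|\ge2$ let $|\kappa_S|=n^{-\beta_S+o(1)}$, with $\beta_S=\infty$ if $\kappa_S=0$. Define*

$$\beta_S^*=\min_{0\le\omega\le1}\frac{1+\sum_{j\in S}\Lambda_j(\omega)}{1+\omega},\qquad
\Lambda_j(\omega)=\begin{cases}\omega(1+\omega)r_j,&(1+2\omega)r_j\le\beta_j,\\[2pt] \omega\beta_j-\dfrac{(\beta_j-r_j)_+^2}{4r_j},&\text{otherwise.}\end{cases}$$

*The errors of (4) vanish if $\beta_S<\beta_S^*$ for some $S$. No test separates $P$ from $Q$ if $\beta_S>\beta^*_S$ for every $S$.*

### 4.4 Implications

For $d=2$, Theorem 3 gives a rank test with the optimality property of Zhao et al. (2014, 2017). It does not need stochastic ordering, positive or weak dependence, or sparse sequences. For $r_j\ge\beta_j$, Corollary 1 returns their threshold $1\wedge\{(1+\beta_1+\beta_2)/2\}$.

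A third sequence can reveal dependence that no pair shows. In (6) take $d=3$, $r_j=0.1$ and $\beta_j=1/2$. Let a fraction $n^{-3/4}$ of the features be non-null in all three sequences, and let the remaining features have independent indicators. Then every $\beta_S$ equals $3/4$. For a pair $\beta_S^*=0.7$, so every test based on two of the sequences is powerless. For the triple $\beta_S^*=2\sqrt{0.3}-0.3\approx0.795$, so (4) succeeds.

With polynomially many sequences, the two terms in (3) have simple meanings. Searching all interactions among $k$ sequences costs a factor $d^{k/2}$. Rows with more than $k$ signals can have null probability of order $(dq)^{k+1}$, and dependence hidden among them is lost when they are pooled. Balancing the two produces several phases. For $c=1/2$ they are:

| $\gamma$ | $[0,\frac14]$ | $[\frac14,\frac13]$ | $[\frac13,\frac25]$ | $[\frac25,\frac12]$ | $[\frac12,\infty)$ |
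|---|---|---|---|---|---|
| $\rho$ | $\gamma$ | $3\gamma-\frac12$ | $\frac32\gamma$ | $4\gamma-1$ | $1$ |

## 5 Discussion

The results are sharp in the exponent of $n$. The logarithmic factors have not been optimized, and the finite-sample power of (4) has not been studied. The exponent $\rho$ is a minimax quantity, so a smaller loss may be possible when the latent law is known to be structured, or when the $\pi_j$ are known to be much smaller than $q$. Dependence across features is not covered.

---

**SUPPLEMENTARY MATERIAL**

## 6 Lemmas

Fix an integer $k\ge1$ and write $\theta=dq$. The notation $a\lesssim b$ means $a\le(\lambda\log n)^Cb$ for large $n$, with $C$ depending only on $k$. For $x\in\{0,1\}^d$ let $|x|=\sum_jx_j$, and let $P_x$ be the law of a row given $X_i=x$. Lemmas 2–5 assume $\theta\le k$. Under Assumption 1,

$$F_{0j}\le2F_j,\qquad -2\le g_j,\qquad |g_j|\le1/\pi_j,\qquad \mathbb E_Q|g_j|\le2.$$

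The first lemma combines the projections of Hoeffding (1948) with the usual splitting of a function into an $L^2$ part and an $L^1$ part. Let $\mathbb E_j$ integrate coordinate $j$ against $F_j$. The operators $\Pi_S=\prod_{j\in S}(\mathrm{Id}-\mathbb E_j)\prod_{j\notin S}\mathbb E_j$ are mutually orthogonal projections in $L^2(Q)$, and $\Pi_S$ has norm at most $2^{|S|}$ in $L^1(Q)$.

**Lemma 1**

*(a) $\psi(x+y)\le4\{\psi(x)+\psi(y)\}\le4(x^2+|y|)$. Every $f$ can be written as $a+b$ with $|a|,|b|\le|f|$ and $\mathbb E_Qa^2+\mathbb E_Q|b|=\Psi(f)$.*

*(b) For any laws $P\ll Q$, $\ H^2(P,Q)\le\Psi(dP/dQ-1)\le6H^2(P,Q)$.*

*(c) If $f_S=\Pi_Sf_S$ for all $|S|\le k$, then $\Psi(\sum_{|S|\le k}f_S)\le2^{k+2}\sum_{|S|\le k}\Psi(f_S)$.*

*Proof.* For (a), use $|x+y|\le2(|x|\vee|y|)$, and take $a=f\mathbf 1(|f|\le1)$. Part (b) follows from $(\sqrt L-1)^2\le\psi(L-1)\le6(\sqrt L-1)^2$ for $L\ge0$. For (c), split $f_S=a_S+b_S$ as in (a), so that $f_S=\Pi_Sa_S+\Pi_Sb_S$. Then $\mathbb E_Q(\sum\Pi_Sa_S)^2\le\sum\mathbb E_Qa_S^2$ and $\mathbb E_Q|\sum\Pi_Sb_S|\le2^k\sum\mathbb E_Q|b_S|$. Apply (a). $\square$

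**Lemma 2** *If $|x|\le k$ and $0\le z_j\le80(x_j+q)$, then*
$$\sum_S\prod_{j\in S}z_j\le C_k,\qquad\sum_{|S|>k}\prod_{j\in S}z_j\le C_k\theta^{k+1-|x|}.$$

*Proof.* Subsets of the support of $x$ contribute a total factor at most $161^k$. Sets of $i$ indices outside the support contribute a total factor at most $(80\theta)^i/i!$. Sum over $i\ge0$ for the first bound and over $i\ge k+1-|x|$ for the second. $\square$

Let $p^0$ be the product law with the same marginals as $p$, and let $\mu=p+p^0$. Define

$$B=\mathbf 1(k<d)\sum_{\ell=0}^{k+1}\theta^{k+1-\ell}\mu(|x|\ge\ell),\qquad \nu=\sum_{|x|\le k}(p_x-p^0_x)P_x,$$

$$e_S=\sum_{|x|\le k}(p_x-p_x^0)\prod_{j\in S}(x_j-\pi_j).$$

**Lemma 3** *Under Assumption 1, $\ H^2(P,Q)\lesssim B+\sum_{|S|\le k}\Psi(e_Sg_S)$.*

*Proof.* Since $P=\sum_x p_xP_x$ and $Q=\sum_x p^0_xP_x$,
$$\|P-Q-\nu\|_1\le\mu(|x|>k)\le B. \tag{7}$$
Also $dP_x/dQ=\prod_j\{1+(x_j-\pi_j)g_j\}$, so $d\nu/dQ=\sum_Se_Sg_S$. Lemma 2 with $z_j=2|x_j-\pi_j|$ gives $\sum_{|S|>k}\mathbb E_Q|e_Sg_S|\le C_kB$. Hence $dP/dQ-1$ differs from $\sum_{|S|\le k}e_Sg_S$ by a function of $L^1(Q)$ norm $\lesssim B$. Since $\Pi_Sg_S=g_S$, Lemma 1 completes the proof. $\square$

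For the next two lemmas put $\eta=(\log n)^2/n$. Suppose that Assumptions 1 and 2 hold with $q\ge\eta$, $d\le n$ and $\lambda\le n^{1/2}$. Choose the least $s,M\in\mathcal N$ with

$$s\ge(5q\wedge1)m,\qquad M\ge16\lambda. \tag{8}$$

Then $s\le10qm$ and $K\lesssim1$. Let $\hat F_j$ be the empirical law of the reference values in sequence $j$. Let $\mathcal E$ be the event that, for all $j$ and all intervals $I$,

$$\hat F_j(I)\le2\{F_j(I)\vee\eta\},\qquad F_j(I)\le2\{\hat F_j(I)\vee\eta\}.$$

This event has probability tending to one uniformly. To see this, transform $F_j$ to the uniform law. An interval of length at least $\eta$ has relative error above $1/3$ with probability at most $2e^{-m\eta/27}$, by Chernoff's bound. Take a union bound over $j$ and over such intervals with endpoints in $n^{-1}\mathbb Z$, and approximate a general interval from inside and outside.

Define the level sets $A_{j0}=\{g_j\le2\}$ and $A_{ji}=\{2^i<g_j\le2^{i+1}\}$ for $i\ge1$. On $A_{ji}$ one has $|g_j|\le2^{i+1}$, and $F_j(A_{ji})\le2^{-i}$.

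**Lemma 4** *On $\mathcal E$, for large $n$, $F_j(W_j)\le40q$ and $F_{1j}(W_j)\ge1/(2\lambda)$. If $F_j(A_{ji})\ge\eta$, some grid half-line $J$ satisfies*
$$2^i\{F_j(A_{ji})\vee F_j(J)\}\lesssim\Delta_j(J). \tag{9}$$

*Proof.* The set $W_j$ is the union of two half-lines with $s$ reference values each. Thus $F_j(W_j)\le4\{(s/m)\vee\eta\}\le40q$.

Assumption 1 gives $F_j(T_j)\le2q$ and $F_j(T_j^c)\ge F_{0j}(T_j^c)/2\ge1/(2\lambda)$. So $T_j$ contains at most $4qm$ reference values, and not all $m$ of them. It therefore contains fewer than $s$. Let $J_0$ be the smallest grid half-line in the same direction that contains more reference values than $T_j$. Then $J_0\supset T_j$, and the interval $J_0\setminus T_j$ contains at most $\lceil m/M\rceil$ reference values. Consequently
$$F_j(J_0\setminus T_j)\le2(1/M+\eta)\le1/(4\lambda),\qquad\Delta_j(J_0)\ge1/(2\lambda).$$
This proves the bound on $F_{1j}(W_j)$. It also proves (9) with $J=J_0$ when $2^i\le96\lambda/q$, because $2^iF_j(A_{ji})\le1$ and $F_j(J_0)\le40q$.

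Now let $2^i>96\lambda/q$ and write $A=A_{ji}$. Then $F_{1j}(A)\ge2^iF_j(A)$, which forces $\pi_j\le2^{-i}$. Enlarge $A$ to a set of null mass $F_{0j}(A)\vee n^{-1}\le2F_j(A)$ and apply Assumption 2. The resulting half-line $I$ satisfies
$$F_j(A)\le\lambda2^{-i}F_{1j}(I),\qquad F_{0j}(I)\le2\lambda2^{-i}F_{1j}(I).$$
Hence $u=F_j(A)\vee F_j(I)$ obeys
$$\eta\le u\le3\lambda2^{-i}F_{1j}(I)\le qF_{1j}(I)/32.$$
The half-line $I$ contains at most $2um$ reference values. The least power of two exceeding $2um$ is at most $4um\le s$, so it defines a grid half-line $J\supset I$ with $F_j(J)\le8u$. Finally,
$$\Delta_j(J)\ge F_{1j}(I)-16u\ge F_{1j}(I)/2\ge2^iu/(6\lambda).\qquad\square$$

Given the reference sample, let $P^Y$ and $Q^Y$ be the laws of the symbol under $P$ and $Q$, and put $h^2=H^2(P^Y,Q^Y)$.

**Lemma 5** *On $\mathcal E$, with the choice (8),*
$$H^2(P,Q)\lesssim h^2+\theta^{k+1}\mathbf 1(k<d)+d/n.$$

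*Proof.* The terms in Lemma 3 are bounded in three steps.

*Step 1: rows with many signals.* For $\ell\le k+1$ the event $\{N\ge\ell\}$ is determined by the symbol, and $Q(N\ge\ell)\le(40\theta)^\ell$. Therefore $P(N\ge\ell)\le2h^2+2(40\theta)^\ell$. By Lemma 4, $P_x(N\ge\ell)\ge(2\lambda)^{-\ell}$ whenever $|x|\ge\ell$. It follows that $\mu(|x|\ge\ell)\lesssim h^2+\theta^\ell$, and so
$$B\lesssim h^2+\theta^{k+1}\mathbf 1(k<d). \tag{10}$$

*Step 2: passing to grid half-lines.* Let $Z_j$ be the union of those $A_{ji}$ with $F_j(A_{ji})<\eta$. Then $F_j(Z_j)\le\sum_i(\eta\wedge2^{-i})\lesssim1/n$, so $\mathbb E_Q|g_j|\mathbf 1_{Z_j}\lesssim1/(n\pi_j)$. By Lemma 2,
$$\sum_{S\ni j}|e_S|\le C_k\sum_x\mu_x|x_j-\pi_j|\le4C_k\pi_j.$$
Use $\psi(x)\le|x|$ on the regions where $u_j\in Z_j$ for some $j\in S$. Their total contribution to $\sum_{|S|\le k}\Psi(e_Sg_S)$ is then $\lesssim d/n$.

For each $S$, what remains is a union of at most $(1+\log_2n)^k$ boxes $\prod_{j\in S}A_{ji_j}$. Take the box with the largest contribution. Let $a$ be its $Q$-probability and let $b=\prod_{j\in S}2^{i_j}$. Its contribution is at most $4^k\min(e_S^2b^2a,\ |e_S|ba)$. Let $J_{Sj}$, $j\in S$, be the half-lines that (9) gives for this box, and set
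$$\delta_S=e_S\prod_{j\in S}\Delta_j(J_{Sj}),\qquad q_S=\prod_{j\in S}F_j(J_{Sj}).$$
By (9), both $ba$ and $bq_S$ are $\lesssim\prod_{j\in S}\Delta_j(J_{Sj})$. Therefore
$$\sum_{|S|\le k}\Psi(e_Sg_S)\lesssim\frac dn+\sum_{|S|\le k}q_S\,\psi(\delta_S/q_S). \tag{11}$$
Empty products equal one, so this includes $S=\emptyset$.

*Step 3: recovering all the $\delta_S$ from the symbol.* For $|S|\le k$ define
$$\varphi_S(u)=\prod_{j\in S}\{\mathbf 1(u_j\in J_{Sj})-F_j(J_{Sj})\}.$$
These functions are orthogonal in $L^2(Q)$, with $\mathbb E_Q\varphi_S^2\le q_S$ and $\int\varphi_S\,d\nu=\delta_S$. Because $J_{Sj}\subset W_j$,
$$\sum_{|S|\le k}|\varphi_S|\le\prod_{j=1}^d\{1+\mathbf 1(u_j\in W_j)+40q\}\le e^{40k}2^N. \tag{12}$$

Write $\delta_S=\int_{N\le k}\varphi_S\,d(P-Q)+r_S$. By (7) and (12),
$$\sum_S|r_S|\lesssim B+\sum_{|x|\le k}\mu_x\int_{N>k}2^N\,dP_x.$$
The last sum vanishes if $k\ge d$. Otherwise use
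$$2^N\mathbf 1(N>k)\le2^{k+1}\sum_{|S|>k}\prod_{j\in S}\mathbf 1(u_j\in W_j),$$
together with $P_x(u_j\in W_j)\le x_j+80q$ and Lemma 2. In both cases $\sum_S|r_S|\lesssim B$.

Let $f=(dP^Y/dQ^Y-1)\mathbf 1(N\le k)$, viewed as a function of the row. Since $\varphi_S\mathbf 1(N\le k)$ is a function of the symbol, $\delta_S=\mathbb E_Q(\varphi_Sf)+r_S$. By Lemma 1(a,b), $f=f'+f''$ with $\mathbb E_Qf'^2+\mathbb E_Q|f''|\le6h^2$ and $f''=0$ on $\{N>k\}$. Bessel's inequality and (12) give
$$\sum_S\frac{\{\mathbb E_Q(\varphi_Sf')\}^2}{q_S}\le6h^2,\qquad\sum_S|\mathbb E_Q(\varphi_Sf'')|\lesssim h^2.$$
Lemma 1(a) now yields $\sum_Sq_S\psi(\delta_S/q_S)\lesssim h^2+B$. Combine this with (10), (11) and Lemma 3. $\square$

**Lemma 6** *Let $P$ have continuous marginals, fix a triple $(k,s,M)$ with $k\ge2$ and $\tau\le1$, and put $\xi=\sum_y(P^Y_y-v_y)^2/w_y$. With probability at least $1-C/(\log n)^4$, where $C$ is absolute,*
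$$\chi^2(Q^Y\|v)\le\tau/2\qquad\text{and}\qquad|\mathcal X-\xi|\le(\xi+\tau)/4.$$

*Proof.* Write $t=(\log n)^4$. The true $F_j$-probability of a cell with nominal probability $a$ has a beta law with mean $a$ and variance $a(1-a)/(m+2)$. The chi-square divergence $\chi_j^2$ of the true from the nominal cell probabilities in sequence $j$ therefore has mean at most $2K/n$. Since $2dK\le\sqrt D$, Markov's inequality gives $\sum_j\chi_j^2\le\tau/4$ with probability at least $1-4/t$. On that event, the data processing inequality gives
$$\chi^2(Q^Y\|v)\le\prod_j(1+\chi_j^2)-1\le\tau/2.$$

Now condition on the reference sample and put $z_y=P^Y_y-v_y$. Then $\mathcal X$ is a U-statistic of order two with mean $\xi$. Its linear part is built from $z_Y/w_Y$, and its degenerate part is that of the kernel $\mathbf 1(Y=Y')/w_Y$. Hence
$$\operatorname{var}\mathcal X\le\frac4{n'}\sum_y\frac{P^Y_yz_y^2}{w_y^2}+\frac2{n'(n'-1)}\sum_y\frac{(P^Y_y)^2}{w_y^2}.$$
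Here $P_y^Y\le w_y+|z_y|$, and $\sum_yz_y^2/w_y^2\le D\xi/\tau$ because $w_y\ge\tau/D$. The first sum is thus at most $\xi+\xi(D\xi/\tau)^{1/2}$, and the second is at most $2D+2D\xi/\tau$. Since $\sqrt D/n=\tau/t$, it follows that $\operatorname{var}\mathcal X\le C(\xi+\tau)^2/t$. Apply Chebyshev's inequality. $\square$

**Lemma 7** *Components with continuous densities that satisfy (5) satisfy Assumption 2 with $\lambda=n^{o(1)}$.*

*Proof.* In this proof $F_0,F_1$ denote the two components. Fix an integer $L$ and put $\epsilon=1/L$. On each side of the null median, cut the line at null tail probabilities $n^{-\epsilon},n^{-2\epsilon},\dots,n^{-1}$. One of the resulting $2L+2$ pieces, say $G$, has $F_1(A\cap G)\ge F_1(A)/(2L+2)$. Let $I$ be the half-line consisting of $G$ and everything farther from the median on that side. Then $F_1(A\cap G)\le F_1(I)$. If $G$ is an outermost piece, $F_0(I)=1/n\le F_0(A)$ and nothing more is needed.

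Otherwise $G$ corresponds to $i\epsilon<a<(i+1)\epsilon$ in (5). Let $\bar\alpha$ be the essential supremum of the relevant $\alpha^\pm$ on this range. For any $b<\bar\alpha$, the function $\alpha^\pm$ exceeds $b$ on a subset of positive measure that does not depend on $n$. Changing variables to $a$ gives $F_1(I)\ge n^{b-(i+1)\epsilon-o(1)}$. In particular $\bar\alpha$ is finite, and one may take $b=\bar\alpha-\epsilon$. Since $F_0(I)\le n^{-i\epsilon}$,
$$F_1(A\cap G)\le n^{\bar\alpha+o(1)}F_0(A)\le n^{2\epsilon+o(1)}F_1(I)F_0(A)/F_0(I),$$
uniformly in $A$. As $L$ is arbitrary, the lemma follows. $\square$

## 7 Proof of Theorem 1

*Case (i).* The argument uses random signs, as in Paninski (2008), arranged so that all marginals are preserved. Fix admissible components, for example (6) with $r_j=2$. Let $p^0$ have independent coordinates with $\pi_j=q$, and let $Q$ be the corresponding law of a row.

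Group the coordinates into pairs $(2b-1,2b)$. For each set $V$ of $k$ pairs define $f_V(x)=\prod_{b\in V}(x_{2b}-x_{2b-1})$. There are $L=\binom{\lfloor d/2\rfloor}{k}\asymp d^k$ such sets. When $|x|=k$, at most one $f_V(x)$ is nonzero, and
$$w:=p^0\{|x|=k,\ f_V\ne0\}=(2q)^k(1-q)^{d-k}\asymp q^k.$$
For signs $\sigma=(\sigma_V)$ define
$$p^\sigma_x=p_x^0\Big\{1+a\,\mathbf 1(|x|=k)\sum_V\sigma_Vf_V(x)\Big\},\qquad a^2=1\wedge\frac1{nw\sqrt L\log n}.$$

Since $k\ge2$, for each $j$ and $V$ some pair in $V$ avoids $j$. Swapping the coordinates of that pair changes the sign of $f_V$ and preserves $p^0$, $|x|$ and $x_j$. Thus $p^\sigma$ is a probability law with the same marginals as $p^0$. Let $P^\sigma$ be the corresponding law of a row.

Under independent uniform signs, the likelihood ratio of the $n$ latent rows has second moment
$$\mathbb E_{\sigma,\sigma'}\Big(1+a^2w\sum_V\sigma_V\sigma_V'\Big)^n\le\exp(n^2a^4w^2L/2)\to1.$$
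By data processing, the average of the laws $(P^\sigma)^{\otimes n}$ is within $o(1)$ of $Q^{\otimes n}$ in total variation.

It remains to show that each $P^\sigma$ lies in $\mathcal P(z)$. Put $\zeta_j=\{\mathbf 1(u_j\in T_j)-F_j(T_j)\}/\Delta_j(T_j)$. Under $P_x$ its mean is $x_j-q$, and $\mathbb E_Q\zeta_j^2\le2q\lambda^2$. The function $\varphi=\sum_V\sigma_V\prod_{b\in V}(\zeta_{2b}-\zeta_{2b-1})$ has mean $\sum_V\sigma_Vf_V(x)$ under $P_x$, and its terms are orthogonal under $Q$. Therefore
$$\mathbb E_Q\varphi=0,\qquad\mathbb E_{P^\sigma}\varphi=aLw,\qquad\mathbb E_Q\varphi^2\le L(4q\lambda^2)^k.$$
Since $0\le dP^\sigma/dQ\le2$, Lemma 1(b) and the Cauchy–Schwarz inequality give
$$6nH^2(P^\sigma,Q)\ge n\chi^2(P^\sigma\|Q)\ge\frac{na^2Lw^2}{(4q\lambda^2)^k}\gtrsim\min\{n(dq)^k,\ d^{k/2}\}.$$

*Case (ii).* Use the components $N(0,1)$ and $N(2\sqrt{\log n},1)$. The half-line $T=[2\sqrt{\log n},\infty)$ has null mass at most $n^{-2}$ and non-null mass $1/2$. Put $\epsilon=1/(n\log n)$. Let all $d$ indicators equal one with probability $\epsilon$, and let all equal zero otherwise. Both assumptions hold, and $P^{\otimes n}$ is within $n\epsilon\to0$ in total variation of the null law with no signals.

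Let $G$ be the event that some coordinate of a row lies in $T$. Then $P(G)\le\epsilon+d/n^2=o(d\epsilon)$. Since $d\le n$,
$$Q(G)\ge1-(1-\epsilon/2)^d=\{1/2+o(1)\}d\epsilon.$$
Hence $nH^2(P,Q)\ge n\{\sqrt{Q(G)}-\sqrt{P(G)}\}^2\ge d/(3\log n)$ for large $n$. $\square$

## 8 Proof of Theorem 2

Under $H_0$, $P=Q$. On the event of Lemma 6, $\xi\le\chi^2(Q^Y\|v)\le\tau/2$, and so $\mathcal X\le7\tau/8$. There are $O\{(\log n)^3\}$ triples, so the type I error is $O(1/\log n)$.

Now let $P\in\mathcal P(z)$. Since $H^2\le2$, one has $z\le2n$. For $C_k$ large this implies $\lambda\le n^{1/2}$ and $d\eta\le1$. Replacing $q$ by $q\vee\eta$ preserves both assumptions and the condition $dq\le k$, and changes $(dq)^{k+1}$ by at most a power of $\log n$. Lemma 5 therefore applies to the triple given by $k$ and (8).

For this triple $\tau\lesssim d^{k/2}/n$. Also $d\le d^{k/2}$. Taking $C_k$ large enough thus ensures that $\tau\le1$ and, by Lemma 5, that $h^2\ge11\tau$ on $\mathcal E$.

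Put $z_y=P^Y_y-v_y$ and note that $(\sqrt{P^Y_y}-\sqrt{v_y})^2\le(z_y^2/v_y)\wedge|z_y|$. If $v_y\ge\tau/D$, this is at most $2z_y^2/w_y$. Otherwise it is at most
$$z_y^2/w_y+w_y/4\le z_y^2/w_y+\tau/D.$$
Thus $H^2(P^Y,v)\le2\xi+\tau$. On the event of Lemma 6, $H^2(Q^Y,v)\le\tau/2$, so the triangle inequality gives $h^2\le4\xi+3\tau$.

On the intersection of the two events, $\xi\ge2\tau$ and $\mathcal X\ge(3\xi-\tau)/4>\tau$. This intersection has probability tending to one, uniformly over $\mathcal P(z)$. $\square$

### 8.1 Proof of Theorem 3

For (a) with $\gamma<c$, note that $dq\to0$, and apply Theorem 2 with a minimizer $k$ of (3). For $\gamma\ge c$ the set of alternatives is eventually empty. For bounded $d$ and $q=1$, apply Theorem 2 with a fixed $k\ge d$.

For (b), first let $0<\gamma<c$, and let $k\ge2$ be the least integer with $k\gamma/2\ge\rho$. If $k=2$, then $\gamma\ge\rho$ and Theorem 1(ii) applies. If $k>2$, then $(k-1)\gamma/2<\rho$, so the term of (3) with index $k-1$ forces $1-k(c-\gamma)\ge\rho$. Both quantities in the minimum of Theorem 1(i) are then at least $n^{\rho-o(1)}$.

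If $\gamma\ge c$, use these constructions on $\lfloor n^{\gamma'}\rfloor$ sequences with $\gamma'<c$. Append independent admissible sequences with the same law under both hypotheses, which changes none of the distances involved. Treating $k\ge2/\gamma'$ and $k<2/\gamma'$ separately in (3) shows that
$$\rho(\gamma',c)\ge1-(2/\gamma'+1)(c-\gamma'),$$
which tends to one as $\gamma'\uparrow c$.

Finally, $\rho(0,c)=0$, whereas $\rho(\gamma,c)\ge\gamma\wedge1>0$ for $\gamma>0$. $\square$

## 9 Proof of Theorem 4

The expansion $dP/dQ=\sum_S\kappa_Sg_S$ shows that $\kappa_Sg_S=\Pi_S(dP/dQ-1)$ for $S\neq\emptyset$. Split $dP/dQ-1$ as in Lemma 1(a) and apply $\Pi_S$ to both parts. With Lemma 1(b), this gives $\mathcal I_n\le C_kH^2(P,Q)$.

For the other direction, let $2\le|R|\le k+1$. Integrating the inequality $|\kappa_Rg_R|\le\psi(\kappa_Rg_R)+1$ over $\prod_{j\in R}T_j$ gives
$$|\kappa_R|\lambda^{-|R|}\le\mathcal I_n+(2q)^{|R|}.$$
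Now $\mathbb E\prod_{j\in S}X_{ij}=\sum_{R\subset S}\kappa_R\prod_{j\in S\setminus R}\pi_j$, where $\kappa_\emptyset=1$ and $\kappa_{\{j\}}=0$. A union bound over sets of size $\ell\le k+1$ gives $\mu(|x|\ge\ell)\lesssim d^\ell(\mathcal I_n+q^\ell)$. Hence
$$B\lesssim d^{k+1}\{\mathcal I_n+q^{k+1}\mathbf 1(k<d)\}.$$

Moreover $|e_S-\kappa_S\mathbf 1(|S|\ge2)|\le\mu(|x|>k)\le B$. So $\Psi(e_Sg_S)\lesssim\mathcal I_n+B$ for $|S|\le k$, and Lemma 3 yields
$$H^2(P,Q)\lesssim d^{2k+1}\{\mathcal I_n+q^{k+1}\mathbf 1(k<d)\}.$$
In the first case of the theorem the last term vanishes. In the second it contributes $o(1/n)$, because $(k+1)c>1$. The testing statements follow from Theorem 3(a) and Section 4.1. $\square$

### 9.1 Proof of Corollary 1

Let $L_j=dF_{1j}/dF_{0j}$, and start from the identity
$$\Psi(\kappa_Sg_S)=|\kappa_S|\int(1\wedge|\kappa_Sg_S|)\prod_{j\in S}d|\Delta_j|.$$
On $\{L_j\ge2\}$ one has $d\Delta_j\asymp dF_{1j}$ and $g_j\asymp L_j\wedge\pi_j^{-1}\ge2$. On the complement $|g_j|\le2$. Since $F_{1j}(L_j\ge2)\to1$, restricting each coordinate to $\{L_j\ge2\}$ changes the integral by at most a constant factor.

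Under $F_{1j}$, the variable $\alpha_j=\log_nL_j$ is $N(r_j,2r_j/\log n)$. Laplace's method therefore gives $n\Psi(\kappa_Sg_S)=n^{E_S+o(1)}$, where
$$E_S=1-\beta_S+\max_{\alpha\ge0}\Big[0\wedge\Big\{\sum_{j\in S}(\alpha_j\wedge\beta_j)-\beta_S\Big\}-\sum_{j\in S}\frac{(\alpha_j-r_j)^2}{4r_j}\Big].$$

Write $0\wedge y=\min_{0\le\omega\le1}\omega y$. The resulting expression is linear in $\omega$ and concave in $\alpha$, so the minimum and maximum may be exchanged. Direct maximization gives
$$\max_{\alpha\ge0}\Big\{\omega(\alpha\wedge\beta_j)-\frac{(\alpha-r_j)^2}{4r_j}\Big\}=\Lambda_j(\omega),$$
attained at $(1+2\omega)r_j$ in the first case and at $r_j\vee\beta_j$ in the second. Thus
$$E_S=\min_{0\le\omega\le1}\Big\{1-(1+\omega)\beta_S+\sum_{j\in S}\Lambda_j(\omega)\Big\},$$
which has the sign of $\beta_S^*-\beta_S$. Apply Theorem 4 with $q=1$ and $k=d$. $\square$
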